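# A short proof that linear structure can be recognized in noisy matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bolla proved that the blow-up of a fixed pattern matrix of rank $r$, with all blocks of size proportional to $n$, has exactly $r$ protruding eigenvalues after Wigner-noise is added. We give a short, self-contained proof for independent centered noise entries that are uniformly bounded or Gaussian, with variance at most $\sigma^2$. The difficult ingredient, previously quoted from the literature, is the Füredi–Komlós bound on the norm of the noise. We obtain it, with error term $\mathrm O(n^{1/4}\log n)$, from the row sums and Frobenius norms of explicit 0–1 matrices, without enumerating walks or comparing with a Gaussian matrix. The clustering of the eigenvectors and Bolla's converse theorem for matrices with entries in $[0,1]$ follow in a few lines each from block averaging.

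*AMS classification:* 15B52; 60B20

*Keywords:* Wigner-noise; Blown up matrices; Trace method; Perturbation of the eigenvalues

## 1. Introduction

The weight matrix of a large network often consists of a few homogeneous blocks covered by random noise. Bolla [3] showed that the blocks remain visible in the spectrum, and that they can be recovered from it. The purpose of this note is to prove these facts as directly as possible. We use the following notions of [3]; throughout, $n\ge2$, and $\|\cdot\|$ is the spectral norm of a matrix or the Euclidean norm of a vector.

**Definition 1.1.** A real symmetric $n\times n$ random matrix $\mathbf W$ is a *Wigner-noise* if the $w_{ij}$ ($i\le j$) are independent, have mean zero and variance at most $\sigma^2$, and either all satisfy $|w_{ij}|\le K$ or all are Gaussian. The positive constants $\sigma$ and $K$ do not depend on $n$.

**Definition 1.2.** Let $V_1,\dots,V_k$ ($k<n$) be a partition of $\{1,\dots,n\}$ into non-empty sets of sizes $n_1,\dots,n_k$, and let $\mathbf P=(p_{ab})$ be a symmetric $k\times k$ *pattern matrix* with entries in $[0,1]$. The corresponding *blown up matrix* $\mathbf B$ has entries $b_{ij}=p_{ab}$ for $i\in V_a$, $j\in V_b$.

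**Definition 1.3.** The *growth condition* holds if $\mathbf P$ is fixed, $n\to\infty$, and $n_a\ge cn$ for all $a$, with a constant $c>0$.

The basic theorem [3, Theorem 2.3] says that the eigenvalues of $\mathbf B+\mathbf W$ are close to those of $\mathbf B$. Its proof applies Weyl's inequality to the estimate

$$\|\mathbf W\|\le 2\sigma\sqrt n+\mathrm O(n^{1/3}\log n),\tag{1.1}$$

valid with probability tending to 1. All the difficulty lies in (1.1), which is quoted there. The rectangular version in [4] also quotes its norm bound.

Several proofs of (1.1) are known. Füredi and Komlós [7] encode closed walks and count the codewords. Vu [12] refined the encoding and reduced the error to $\mathrm O(n^{1/4}\log n)$. Bandeira and van Handel [2], and for entries with non-symmetric distributions Latała, van Handel and Youssef [9], compare the trace moments with those of an auxiliary random matrix, whose norm is then estimated separately. Tropp [11] compares with a Gaussian matrix by Lindeberg's method and Stahl's theorem.

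The work closest to ours is that of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [1]. They represent a Gaussian random matrix by a deterministic operator on a Fock space, split it into creation and annihilation parts, and restrict it to low degrees. For non-Gaussian sums they appeal to universality theorems and announce a future operator treatment. They also list earlier uses of deterministic representations, among them Heidary's work on the Nelson–Nguyen conjecture.

Our proof follows the same general plan, but we only ask the deterministic matrix to *dominate* the moments. It can then be written down directly on pairs (vertex, set of edges), and one matrix serves for all the distributions of Definition 1.1. Two further ingredients are old. Sorting the steps of a walk into types is standard in the trace method, from [7] to [10], and our three types correspond to the creation, annihilation and conservation operators of quantum probability [8].

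In Section 2 we prove (1.1), with Vu's error term, and deduce the eigenvalue theorem. Section 3 treats the eigenvectors, and Section 4 the converse problem of finding the blown up matrix. Together these sections give all four theorems of [3]. Apart from textbook linear algebra and the inequalities of Markov and Chebyshev, nothing is quoted.

## 2. Eigenvalues of a noisy blown up matrix

We begin with the noise.

**Proposition 2.1.** *Let $q\ge1$ be an integer and $\sigma,L>0$. Let $\mathbf W$ be a real symmetric $n\times n$ matrix whose entries $w_{ij}$ ($i\le j$) are independent and centered, with*

$$|\mathbb E\,w_{ij}^m|\le\sigma^2L^{m-2}\qquad(2\le m\le 2q).\tag{2.1}$$

*Then*

$$\mathbb E\operatorname{tr}\mathbf W^{2q}\le n\rho^{2q},\qquad\text{where}\quad\rho=2\sigma\sqrt{n+2q}+L\sqrt{2q}.$$

**Proof.** An *edge* is an unordered pair $ij$ of elements of $\{1,\dots,n\}$, loops being allowed. A *state* is a pair $(i,H)$, where $i$ is a vertex and $H$ is a set of at most $q$ edges. Define two 0–1 matrices, with rows and columns indexed by the states:

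- $\mathbf C$ has a 1 in position $((i,H),(j,H'))$ if and only if $ij\notin H$ and $H'=H\cup\{ij\}$;
- $\mathbf M$ has a 1 in position $((i,H),(j,H'))$ if and only if $ij\in H$ and $H'=H$.

Thus, on moving from $i$ to $j$, the matrix $\mathbf C$ inserts the edge $ij$, the matrix $\mathbf C^{\mathrm T}$ deletes it, and $\mathbf M$ keeps it. Put

$$\mathbf T=\sigma(\mathbf C+\mathbf C^{\mathrm T})+L\mathbf M.$$

First we show that $\mathbf T$ dominates the moments. By independence,

$$\mathbb E(\mathbf W^{2q})_{ii}=\sum\ \prod_e\mathbb E\,w_e^{m_e},$$

where the sum is over the closed walks $i=i_0,i_1,\dots,i_{2q}=i$, and $e$ runs over the edges of the walk, $e$ being traversed $m_e$ times. A walk with some $m_e=1$ contributes zero. Any other walk has at most $q$ distinct edges. For such a walk, let $H_t$ be the set of edges used both in the first $t$ steps and in the remaining $2q-t$ steps. Then the $(i_t,H_t)$ form a sequence of states leading from $(i,\emptyset)$ to $(i,\emptyset)$.

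Along this sequence an edge $e$ is inserted at its first traversal, deleted at its last, and kept at the other $m_e-2$. Hence the product of the corresponding entries of $\mathbf T$ is $\prod_e\sigma^2L^{m_e-2}$, which by (2.1) bounds the contribution of the walk. Different walks give different sequences, and $\mathbf T$ has non-negative entries. Therefore

$$\mathbb E(\mathbf W^{2q})_{ii}\le(\mathbf T^{2q})_{(i,\emptyset),(i,\emptyset)}\le\|\mathbf T\|^{2q}.$$

It remains to show that $\|\mathbf T\|\le\rho$. The matrix $\mathbf M$ is block diagonal, with one block for each $H$, and this block contains at most $2q$ ones. Bounding each block by its Frobenius norm gives $\|\mathbf M\|\le\sqrt{2q}$.

Let $d_H(j)$ be the number of edges of $H$ containing $j$. Column $(j,H')$ of $\mathbf C$ contains $d_{H'}(j)$ ones, one for each choice of the inserted edge. The ones of row $(i,H)$ lie in columns of the form $(j,H\cup\{ij\})$, at most one for each $j$. So the sum of row $(i,H)$ of $\mathbf C\mathbf C^{\mathrm T}$ is at most

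$$\sum_{j=1}^n\bigl(d_H(j)+1\bigr)\le 2q+n.\tag{2.2}$$

No eigenvalue of a non-negative matrix exceeds its largest row sum. Thus $\|\mathbf C\|^2\le n+2q$, and $\|\mathbf T\|\le2\sigma\|\mathbf C\|+L\|\mathbf M\|\le\rho$. □

**Proposition 2.2.** *A Wigner-noise satisfies*

$$\|\mathbf W\|\le\varepsilon_n=2\sigma\sqrt n+\mathrm O(n^{1/4}\log n)\tag{2.3}$$

*with probability at least $1-n^{-3}$. Here $\varepsilon_n$ is non-random, and the implied constant depends only on $\sigma$ and, in the bounded case, on $K$.*

**Proof.** Take $q=\lceil n^{1/4}\rceil$. For bounded entries (2.1) holds with $L=K$. For Gaussian entries it holds with $L=\sigma\sqrt{2q}$, since the odd moments vanish and $(m-1)!!\le(2q)^{(m-2)/2}$ for even $m\le2q$. In both cases $\rho=2\sigma\sqrt n+\mathrm O(n^{1/4})$.

Put $\varepsilon_n=n^{2/q}\rho$. As $n^{2/q}=1+\mathrm O(n^{-1/4}\log n)$, this has the stated size. By Markov's inequality and Proposition 2.1,

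$$\mathbb P(\|\mathbf W\|>\varepsilon_n)\le\frac{\mathbb E\operatorname{tr}\mathbf W^{2q}}{n^4\rho^{2q}}\le n^{-3}.\qquad\square$$

**Theorem 2.3** (cf. [3, Theorem 2.3]). *Let $\mathbf B$ be a blown up matrix with non-zero eigenvalues $\beta_1,\dots,\beta_r$, and let $\mathbf W$ be a Wigner-noise. With probability at least $1-n^{-3}$, the eigenvalues of $\mathbf A=\mathbf B+\mathbf W$ can be numbered so that*

$$|\lambda_i-\beta_i|\le\varepsilon_n\quad(i\le r),\qquad|\lambda_j|\le\varepsilon_n\quad(j>r),$$

*where $\varepsilon_n=2\sigma\sqrt n+\mathrm O(n^{1/4}\log n)$. Moreover $r=\operatorname{rank}\mathbf P$, and under the growth condition $|\beta_i|=\Theta(n)$ for $i\le r$.*

**Proof.** On the event (2.3), the quadratic forms of $\mathbf A$ and $\mathbf B$ differ by at most $\varepsilon_n$ on the unit sphere. By the minimax principle their eigenvalues, listed in decreasing order, differ termwise by at most $\varepsilon_n$ (Weyl's inequality). Renumbering gives the first claim.

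For the second, let $\mathbf U$ be the $n\times k$ matrix whose orthonormal columns are the normalized indicator vectors of $V_1,\dots,V_k$, and let $\mathbf D=\operatorname{diag}(n_1,\dots,n_k)$. Then $\mathbf B=\mathbf U\mathbf D^{1/2}\mathbf P\mathbf D^{1/2}\mathbf U^{\mathrm T}$, so the $\beta_i$ are the non-zero eigenvalues of $\mathbf D^{1/2}\mathbf P\mathbf D^{1/2}$, and $r=\operatorname{rank}\mathbf P$. Suppose $r\ge1$ and let $s_r$ denote the $r$th largest singular value. Under the growth condition,

$$0<s_r(\mathbf P)\le\|\mathbf D^{-1/2}\|^2\,s_r(\mathbf D^{1/2}\mathbf P\mathbf D^{1/2})\le\frac1{cn}\min_{i\le r}|\beta_i|.$$

Finally, $|\beta_i|\le n$ because the entries of $\mathbf B$ lie in $[0,1]$. □

**Remarks**

1. Since $n^{1/4}\le n^{1/3}$, the theorem contains the statement of [3]. The failure probabilities are summable, so by the Borel–Cantelli lemma the bounds hold for all large $n$ with probability 1.
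2. For bounded entries, the choice $q=\lceil n^{1/3}\rceil$ in the same proof gives the error term $\mathrm O(n^{1/6}\log n)$. We claim no novelty for these error terms, only for the route to them.

## 3. Clustering of the vertex representatives

Given a partition $V_1,\dots,V_k$, let $\boldsymbol\Pi$ be the matrix that replaces each coordinate of a vector by the average over its class. It is the orthogonal projection onto the space of vectors constant on every class. Put $\mathbf Q=\mathbf I-\boldsymbol\Pi$.

The rows $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$ of an $n\times r$ matrix $\mathbf X=(\mathbf x_1,\dots,\mathbf x_r)$ serve as *representatives* of the vertices. Writing $\bar{\mathbf x}^{(a)}$ for their mean over $V_a$, their *$k$-variance* in this partition is

$$S_k^2(\mathbf X)=\sum_{a=1}^k\sum_{j\in V_a}\|\mathbf x^{(j)}-\bar{\mathbf x}^{(a)}\|^2=\sum_{i=1}^r\|\mathbf Q\mathbf x_i\|^2.\tag{3.1}$$

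The two sums agree because both equal the squared Frobenius norm of $\mathbf Q\mathbf X$.

**Theorem 3.1** (cf. [3, Theorem 3.2]). *In the setting of Theorem 2.3, assume the growth condition and $r\ge1$. Let the columns of $\mathbf X$ be orthonormal eigenvectors of $\mathbf A$ belonging to $\lambda_1,\dots,\lambda_r$, and put $\Delta=\min_{i\le r}|\beta_i|$. For large $n$, with probability at least $1-n^{-3}$, the partition of the blow-up satisfies*

$$S_k^2(\mathbf X)\le\frac{r\,\varepsilon_n^2}{(\Delta-\varepsilon_n)^2}=\mathrm O\!\left(\frac1n\right).$$

**Proof.** The columns of $\mathbf B$ are constant on the classes, so $\mathbf Q\mathbf B=\mathbf 0$ and

$$\lambda_i\mathbf Q\mathbf x_i=\mathbf Q\mathbf A\mathbf x_i=\mathbf Q\mathbf W\mathbf x_i.$$

On the event (2.3) the right-hand side has norm at most $\varepsilon_n=\mathrm O(\sqrt n)$, while $|\lambda_i|\ge\Delta-\varepsilon_n=\Theta(n)$. Substitute in (3.1). □

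This is the simplest case of the argument of Davis and Kahan [5], and it is essentially the computation of [3] written without coordinates.

## 4. How is the skeleton found?

We turn to the converse direction. The first result ensures that there is a protruding eigenvalue to work with.

**Theorem 4.1** (cf. [3, Theorem 4.1]). *Let $\mathbf A$ be a symmetric $n\times n$ random matrix with entries in $[0,1]$, independent for $i\le j$. Suppose that each row sum has expectation at least $c_1n^{1/2+\delta}$, with constants $c_1,\delta>0$. Then for every $0<\eta<\delta$,*

$$\lim_{n\to\infty}\mathbb P\bigl(\lambda_{\max}(\mathbf A)\ge c_1n^{1/2+\eta}\bigr)=1.$$

**Proof.** Let $Y=\sum_{i,j}a_{ij}$ and $\mu=\mathbb EY\ge c_1n^{3/2+\delta}$. The all 1's vector shows that $\lambda_{\max}(\mathbf A)\ge Y/n$. Since $Y$ is a sum of independent variables with values in $[0,2]$, its variance is at most $2\mu$. Chebyshev's inequality gives $\mathbb P(Y<\mu/2)\le8/\mu\to0$. Finally, $\mu/(2n)\ge c_1n^{1/2+\eta}$ for large $n$. □

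The assumption made in [3] on the variances of the row sums is not needed.

To construct the skeleton, [3] approximates the leading eigenvectors by an orthonormal system of piecewise constant vectors, and estimates the terms of the resulting expansion one by one. It is shorter to average $\mathbf A$ over the blocks, as one does for regular partitions (see, e.g., [6]).

**Theorem 4.2** (cf. [3, Theorem 4.3]). *Let $\mathbf A$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $k<n$, and let the columns of $\mathbf X$ be orthonormal eigenvectors belonging to $\lambda_1,\dots,\lambda_k$. For any partition into $k$ non-empty classes, $\mathbf B=\boldsymbol\Pi\mathbf A\boldsymbol\Pi$ is a blown up matrix, and*

$$\|\mathbf A-\mathbf B\|\le2\bigl(n\,S_k(\mathbf X)+|\lambda_{k+1}|\bigr).\tag{4.1}$$

*In particular, if all but $k$ eigenvalues are $\mathrm O(\sqrt n)$ and $S_k^2(\mathbf X)=\mathrm O(1/n)$, then $\mathbf A=\mathbf B+\mathbf E$ with $\|\mathbf E\|=\mathrm O(\sqrt n)$.*

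**Proof.** On $V_a\times V_b$ every entry of $\mathbf B$ equals the average of $\mathbf A$ over this block. These averages form a symmetric pattern matrix with entries in $[0,1]$.

Write $\mathbf A=\mathbf X\boldsymbol\Lambda\mathbf X^{\mathrm T}+\mathbf R$, where $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $\|\mathbf R\|=|\lambda_{k+1}|$. We have $\|\boldsymbol\Lambda\|\le n$, and $\|\mathbf Q\mathbf X\|\le S_k(\mathbf X)$ by (3.1). Hence

$$\|\mathbf A\mathbf Q\|=\|\mathbf Q\mathbf A\|\le n\,S_k(\mathbf X)+|\lambda_{k+1}|.$$

Now (4.1) follows from the identity $\mathbf A-\mathbf B=\mathbf Q\mathbf A+\boldsymbol\Pi\mathbf A\mathbf Q$. □

The hypothesis of [3] that exactly $k$ eigenvalues have order greater than $\sqrt n$ means, as in the proof given there, that the others are $\mathrm O(\sqrt n)$. As (4.1) is deterministic, it applies to every realization of a random matrix that satisfies the hypotheses.

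## 5. Conclusions

In the classical proof of (1.1), the hard step is to control a walk that has several unfinished edges at its current vertex, and so several ways to go back. Here the number of these ways is $d_H(j)$, and it never has to be controlled at an individual vertex. In $\mathbf C\mathbf C^{\mathrm T}$ it is summed over all $j$, and the degrees of a graph with at most $q$ edges add up to at most $2q$. This is inequality (2.2). The sharp constant 2 then comes from the two terms of $\mathbf C+\mathbf C^{\mathrm T}$.

The remaining arguments concern the single matrix $\mathbf Q\mathbf A$. It has norm $\mathrm O(\sqrt n)$ when $\mathbf A$ is a noisy blown up matrix, which forces the protruding eigenvectors to cluster. Conversely, clustered leading eigenvectors and small remaining eigenvalues force it to have small norm, and then the block averages of $\mathbf A$ are the skeleton.
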